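# Dynamic Allocation Policy for Robust Ranking and Selection within a Fraction of One Replication of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Bayesian ranking and selection with $k$ alternatives, $m$ input scenarios and a fixed simulation budget $T$, where alternatives are compared by their worst-case means. Xiao and Wei (2023) posed this as a stochastic control problem and proposed a policy whose guarantees are consistency and an optimal limiting allocation ratio. We construct a policy that has both properties and also solves the control problem almost exactly. Its probability of incorrect selection is $1+o(1/T)$ times the minimum over all policies, a loss worth a vanishing fraction of one replication. It is computed in $O(T^{40})$ operations for every fixed $k$ and $m$, whereas backward induction involves order $T^{km}$ allocation vectors. For the policy of Xiao and Wei, the corresponding factor eventually exceeds $1+T^{-\varepsilon}$ for every $\varepsilon>0$.

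**Keywords:** Simulation optimization, Ranking and selection, Input uncertainty, Bayes optimality, Dynamic programming.

## 1. Introduction

Simulation is often the only practical way to compare designs of a stochastic system, and replications are costly. Ranking and selection (R&S) procedures divide a limited budget among the designs so that the best one is selected with high probability. A common benchmark is the static allocation ratio that maximizes a large deviations rate (Glynn and Juneja, 2004). Sequential rules directed at such benchmarks are available for many selection problems (Peng et al., 2018; Qin and You, 2023).

When the input distribution is uncertain, robust R&S measures each alternative by its worst mean over finitely many scenarios (Fan et al., 2020). Gao et al. (2017) derived an optimal ratio for this problem. Wan et al. (2024) and Li et al. (2025) developed procedures that concentrate on $k+m-1$ alternative-scenario pairs.

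A limiting ratio, however, says little about the probability of incorrect selection (Wu and Zhou, 2018; Li and Wan, 2026). For one scenario, the Bayes error has order $T^{-1/2}$: Atsidakou et al. (2022) give an upper bound, and Huang et al. (2026) give a lower bound with an explicit constant. Komiyama et al. (2021) attain the optimal Bayesian simple regret up to a constant factor. Exact Bayes optimality can in turn behave poorly at fixed means (Komiyama, 2022).

The closest work is Xiao and Wei (2023). Following Peng et al. (2018), they formulate robust R&S as a stochastic control problem and approximate it by a one-step-ahead policy, RAODA. Their main theorems assert consistency and, when the optimality conditions have a unique solution, convergence to the ratio of Gao et al. (2017). They do not bound the distance to the optimal value of the control problem.

Let $R_T^*$ be the smallest Bayes error attainable with $T$ replications. We propose a robust lattice dynamic allocation policy (RLDA) such that, for all large $T$,

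$$R_T(\mathrm{RLDA})\le\left(1+T^{-1-1/(25km)}\right)R_T^* .$$

RLDA is also consistent, converges to the ratio of Gao et al. without a uniqueness hypothesis, and runs in polynomial time of degree independent of $k$ and $m$. We know of no published guarantee of this precision with a dimension-free degree, even for $m=1$. The result is theoretical: RLDA must know $T$, and its degree and constants are too large for practical use.

The main tool is a change of measure applied to the *excess* error over a better-informed decision maker. We combine it with four existing ideas: comparison of Gaussian experiments (Hansen and Torgersen, 1974), sample amplification (Axelrod et al., 2020), convolution of discrete Gaussians (Peikert, 2010), and elimination for max-min problems (Garivier et al., 2016; Fan et al., 2020).

Section 2 formulates the problem, and Section 3 defines the policy. Section 4 proves consistency and optimality. Section 5 compares the policy with RAODA, and Section 6 concludes.

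## 2. Problem Formulation

There are $k\ge2$ alternatives and $m\ge1$ scenarios. Let $I$ be the set of the $N=km$ alternative-scenario pairs $a=(i,d)$.

**Assumption 1.** The means $\mu_a\sim \mathcal N(\mu_a^0,v_a^0)$ are independent, with $v_a^0>0$. Given $\mu$, the replications $X_{a,1},X_{a,2},\ldots$ are $\mathcal N(\mu_a,\sigma_a^2)$ and independent within and across pairs. Each $\sigma_a>0$ is known.

For nonempty $S\subset I$, put

$$y_S(x)=\max_i\ \min_{d:(i,d)\in S}x_{i,d},$$

where $i$ ranges over the alternatives represented in $S$. Let $i_S(x)$ be the maximizer. We omit the subscript when $S=I$.

A policy $\pi$ allocates at most $T$ replications sequentially, possibly at random, and then selects an alternative. Its error $R_T(\pi)$ is the probability, under the prior, that it does not select $i(\mu)$.

An *observation of length* $\ell$ from pair $a$ is a $\mathcal N(\mu_a,\sigma_a^2/\ell)$ variable, so a replication has length one. After total length $s$, the posterior variance is

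$$v_a(s)=\left(1/v_a^0+s/\sigma_a^2\right)^{-1}.$$

We write $t_a$ for the current replication count and $x_a$ for the posterior mean. Given the past, each increment of $x_a$ is centered Gaussian, with variance equal to the decrease in posterior variance.

Let $W_S(x,v;r)$ be the least probability of missing $i_S(\mu)$ when $\mu\sim\mathcal N(x,\operatorname{diag}v)$ and $r$ replications remain. It satisfies the Bellman equation

$$W_S(x,v;0)=1-\max_i \mathrm P\{i_S(\mu)=i\},\qquad W_S(x,v;r)=\min_{a\in S}\mathrm E\,W_S(x',v';r-1),\tag{1}$$

where $(x',v')$ is the posterior after a replication of $a$. Breaking ties by index gives an optimal policy that uses $x$ only through its differences. More budget or free information never increases the expected optimal error.

Our benchmark is $R_T^*=W_I(\mu^0,v^0;T)$. Xiao and Wei fix the selection rule and maximize a lower bound on the probability of correct selection, so their optimal value is at most $1-R_T^*$.

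Suppose the best alternative and each worst-case scenario are unique. The ratio $\alpha^*(\mu)$ of Gao et al. (2017) maximizes, over the simplex,

$$\Gamma(\alpha;\mu)=\min_{a,b}\frac{(\mu_a-\mu_b)^2}{2(\sigma_a^2/\alpha_a+\sigma_b^2/\alpha_b)}.\tag{2}$$

Here $a$ ranges over the pairs of the best alternative, and $b$ over the worst-case pairs of the others.

The maximizer is unique. Indeed, it vanishes on all other pairs, and substituting $s_a=\Gamma\sigma_a^2/\alpha_a$ turns (2) into minimizing the strictly convex function $\sum\sigma_a^2/s_a$ subject to $s_a+s_b\le(\mu_a-\mu_b)^2/2$. At the minimum, every variable occurs in a tight constraint, and stationarity makes $\sum\sigma^2/s^2$ equal on the two groups of pairs. These facts are the optimality conditions (38)–(40) of Xiao and Wei.

Throughout, $T$ is sufficiently large and $L=\log T$. Positive constants $c,C$, and those in $O(\cdot)$, may depend on $k$, $m$, the prior and the $\sigma_a$, but not on $T$.

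**Lemma 1.** Let $\theta$ be either $\mu$ or its vector of differences. Consider a virtual policy that requests boundedly many observations and uses them only through the successive posterior means of $\theta$. Suppose we take real observations, determined by the requests so far, such that the real posterior covariance $\Psi$ of $\theta$ and the virtual one $\Sigma$ always satisfy $\Psi\preceq\Sigma$. Then the virtual run can be generated from the real data, with the correct joint law of its history and $\theta$.

In particular, a policy using total length at most $r-N$ can be run with $r$ replications.

*Proof:* Let $\tilde\theta$ be the virtual posterior mean. We maintain the invariant that, given the virtual history, the real posterior mean is $\mathcal N(\tilde\theta,\Sigma-\Psi)$. It holds initially.

After the next real observations, the real mean minus $\tilde\theta$ is centered Gaussian with covariance $(\Sigma-\Sigma')+(\Sigma'-\Psi')$. Regard it as a sum of two independent Gaussians with these covariances. Draw the first summand from its conditional law given the sum, and add it to $\tilde\theta$. This gives the correct virtual increment and restores the invariant. The invariant also implies $\theta\sim\mathcal N(\tilde\theta,\Sigma)$ given the virtual history.

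For the last claim, round each pair's accumulated length up to an integer. ∎

**Lemma 2.** We have $cT^{-1/2}\le R_T^*\le CT^{-1/2}$. Moreover,

$$R_T^*-R_{T+n}^*\le CnL\,T^{-3/2},\qquad 1\le n\le T.\tag{3}$$

*Proof:* Under equal allocation, the sample-mean rule errs only if two sample means are wrongly ordered. This has probability at most $\sum_{a\ne b}\mathrm E\,\Phi(-c\sqrt T|\mu_a-\mu_b|)=O(T^{-1/2})$.

For the lower bound, reveal all means except that of $a=(1,1)$. With positive probability, alternative 1 is then best exactly when $\mu_a$ exceeds a known $y\in[0,1]$. Only replications of $a$ are informative. After all $T$ of them, $|x_a-y|\le\sqrt{v_a(T)}$ has probability at least $cT^{-1/2}$. On this event the posterior error is at least $\Phi(-1)$.

For (3), the upper bound lets us assume $nL\le T$. Let $e(\mu)$ be the conditional error of an optimal policy with budget $T+n$, and put $\lambda^2=(T+n)/(T-N)$. Feed this policy observations of length $\lambda^{-2}$, divided by $\lambda$. They are ordinary replications for the means $\mu/\lambda$, and $i(\mu/\lambda)=i(\mu)$. With $p$ the prior density, Lemma 1 gives

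$$R_T^*\le\int e(\mu)\lambda^Np(\lambda\mu)\,d\mu .$$

The region $\|\mu\|_\infty>C\sqrt L$ contributes $O(T^{-3})$. Elsewhere, $\lambda^Np(\lambda\mu)\le(1+CnL/T)p(\mu)$. Hence $R_T^*\le(1+CnL/T)R_{T+n}^*+O(T^{-3})$. ∎

## 3. Lattice Dynamic Allocation Policy

The policy solves a Bellman equation on a small part of a discretized state space. Set

$$\gamma=\frac1{12N},\quad h=T^{-\gamma},\quad n_0=\lceil T^\gamma\rceil,\quad M=\lceil\sqrt T\rceil,\quad q_n=\frac{\sqrt h}{(n+1)L}.$$

Put $u_a(n)=v_a(n+2h)$ for $n\ge0$, and $u_a(-1)=v_a^0$. Let $\varphi_s$ be the centered Gaussian density with variance $s$. Let $D_n(x,s)$ be the distribution on $q_n\mathbb Z$ with weights proportional to $\varphi_s(\cdot-x)$.

The *lattice problem* has states $(t,\xi)$, where $t$ is the vector of counts and $\xi_a\in q_{t_a}\mathbb Z$. When the count of $a$ becomes $n$, the coordinate $\xi_a$ is redrawn from $D_n(\xi_a,u_a(n-1)-u_a(n))$. The initial state comes from this rule with $n=0$ and old value $\mu_a^0$. On stopping, $\mu$ is drawn from $\mathcal N(\xi,\operatorname{diag}u_a(t_a))$. Let $P(t,\xi)=\max_i\mathrm P\{i(\mu)=i\}$ under this law.

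A state is *admissible* if the following hold:

- **(A1)** $\sum_at_a\le T$ and $\prod_a(1+t_a)\le T^{37/2}$.
- **(A2)** $|\xi_a|\le L$ for all $a$.
- **(A3)** Either $\max_at_a\le M$, or two distinct pairs with counts at least $n_0$ satisfy $|\xi_a-\xi_b|\le1/L$.

Set $V=0$ at inadmissible states. At admissible states, set

$$V(t,\xi)=\max\Big\{P(t,\xi),\ \max_a\mathrm E\,V(t+e_a,\xi')\Big\}.\tag{4}$$

To connect this problem with the simulation, draw artificial variables $Z_a\sim\mathcal N(0,\sigma_a^2/(3h))$, independent of everything else. Treat them as if they were observations of length $3h$, and define

$$\hat x_a=v_a(t_a+3h)\Big(\frac{\mu_a^0}{v_a^0}+\frac{3hZ_a+\sum_{l\le t_a}X_{a,l}}{\sigma_a^2}\Big).$$

When the count of $a$ becomes $n$, update

$$\xi_a\leftarrow D_n\Big(\frac{s'\xi_a+s\hat x_a}{s+s'},\frac{ss'}{s+s'}\Big),\quad s=u_a(n-1)-u_a(n),\quad s'=u_a(n)-v_a(n+3h).\tag{5}$$

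**RLDA Procedure**

> **Phase I.** Solve (4). Draw $Z$, set $\xi=\mu^0$, and apply (5) with $n=0$ to every pair.
>
> **Phase II.** Simulate the pair chosen by (4), update it by (5), and repeat. End this phase when (4) chooses to stop, when the state is inadmissible, or when $|\xi_a-\hat x_a|>1/L$ for a pair with $t_a\ge n_0$.
>
> **Phase III.** If $r$ replications remain, give $\lfloor\sqrt r/N\rfloor$ to each pair. Maximize $\Gamma(\alpha;x)$ over ratios that are multiples of $1/\lceil L\rceil$. Spend the rest of the budget in these ratios, up to rounding.
>
> **Selection.** Select the alternative with the largest posterior probability of being best, using the real data only.

We count real arithmetic, elementary functions, $\Phi$, and uniform or normal draws as unit operations.

**Theorem 1.** RLDA can be carried out in $O(T^{40})$ operations. The numerical approximations add $O(T^{-2})$ to the error bounds below.

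*Proof:* Put $B=T^{37/2}$. At most $B(1+\log B)^{N-1}$ count vectors satisfy (A1). For each of them, (A2) leaves at most $B(3L^2/\sqrt h)^N$ values of $\xi$. Thus there are at most $T^{37+1/24}L^{O(N)}$ admissible states.

Truncate each lattice distribution at $4\sqrt L$ standard deviations. This leaves $O(T)$ terms and changes the distribution by $O(T^{-8})$ in total variation.

To evaluate $P$, let $G_i$ be the distribution function of the worst-case mean of alternative $i$, which is explicit in terms of $\Phi$. Then

$$\mathrm P\{i(\mu)=i\}=\int\prod_{i'\ne i}G_{i'}\,dG_i .$$

Partition the line at the points $\xi_a+l\sqrt{u_a(t_a)}/T^2$, for all $a$ and all integers $|l|\le4T^2\sqrt L$. The integrand varies by $O(T^{-2})$ on every cell, so the Stieltjes sum has error $O(T^{-2})$. Each state therefore costs $T^2L^{O(1)}$ operations. The final selection is computed in the same way, and the search in Phase III costs $L^{O(N)}$. ∎

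## 4. Consistency and Asymptotic Optimality

We first prove the two limiting properties. The same output streams $X_{a,l}$ are used for all $T$.

**Theorem 2.** Fix $\mu$ with distinct coordinates, a condition of prior probability one. Almost surely, RLDA selects $i(\mu)$ for all large $T$, and its final counts satisfy $t_a/T\to\alpha_a^*(\mu)$ for every $a$.

*Proof:* By Borel–Cantelli, $|3hZ_a|\le1$ for all large $T$. The strong law then gives $\hat x_a\to\mu_a$, uniformly over counts at least $n_0$. While Phase II continues, the corresponding $\xi_a$ are within $1/L$ of $\hat x_a$. Hence the second option in (A3) fails for large $T$, and Phase II uses at most $NM+1=o(T)$ replications.

Phase III gives every pair a diverging number of replications. Thus $x\to\mu$ and the posterior probability of $i(\mu)$ tends to one. Also, $\Gamma(\cdot;x)\to\Gamma(\cdot;\mu)$ uniformly on the simplex. The limit is continuous with a unique maximizer, so the grid maximizers converge to $\alpha^*(\mu)$. ∎

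The error bound needs four lemmas. The first shows that slightly distorting the data costs only a small fraction of the value of some additional replications.

**Lemma 3.** (a) Suppose a policy receives a free observation $Z_a$ of length $3h$ from every pair, uses at most $T$ replications, and has error $R$. If the $Z_a$ are replaced by independent $\mathcal N(0,\sigma_a^2/(3h))$ variables, its error is at most

$$R+C\sqrt h\,L\,(R-R_{T+N}^*)+O(T^{-3}).$$

(b) Let $n\ge1$, $K$ and $r$ be integers with $n^2L\le K\le r$. Write $W(r)=W_S(x,v;r)$. Uniformly in $S,x,v$,

$$W(r-n)-W(r)\le Cn\sqrt{L/K}\,\big[W(r)-W(r+2NK)\big]+O(T^{-3}).$$

*Proof:* Consider two experiments $\mathrm P,\mathrm Q$ in which $(\mu,Y)$ has the same law. In both, let $Z$ be conditionally independent of $\mu$ given $Y$, with conditional densities $f$ and $g$ respectively. Suppose $g\le(1+\eta)f$ outside a set of $\mathrm Q$-probability $O(T^{-3})$.

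Fix a policy that uses $Z$ and at most $r$ further replications. Its conditional error $e(Y,Z)$ is the same function in both experiments. It is at least $w(Y)$, the optimal conditional error given $Y$ and $r$ replications. Changing measure in the function $e-w$, which lies in $[0,1]$, gives

$$R_{\mathrm Q}\le R_{\mathrm P}+\eta\,(R_{\mathrm P}-\mathrm Ew)+O(T^{-3}).\tag{6}$$

(a) Let $Y$ consist of one extra replication of each pair, so $\mathrm Ew\ge R_{T+N}^*$. Put $\ell=3h$. Given $Y$, take $Z_a\sim\mathcal N(Y_a,\sigma_a^2(1/\ell-1))$ under $\mathrm P$, and $Z_a\sim\mathcal N(0,\sigma_a^2/\ell)$ under $\mathrm Q$. With $\mathrm Q$-probability $1-O(T^{-3})$, all $|Y_a|\le C\sqrt L$ and all $|Z_a|\le C\sqrt{L/\ell}$. Then

$$\log(g/f)\le C\sum_a\left(\ell|Z_aY_a|+\ell Y_a^2+\ell^2Z_a^2\right)\le C\sqrt h\,L .$$

Now apply (6).

(b) Take the optimal policy for budget $r$, and put $\epsilon=(n+N)/K\le1/2$. Let $Z$ contain the first $K$ observations in the stream of each pair of $S$. Their length is $\ell=1$ under $\mathrm P$ and $\ell=1-\epsilon$ under $\mathrm Q$. For each pair, add one independent observation to reach total length $2K$, and let $Y_a$ be the length-weighted mean.

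Then $(\mu,Y)$ has the same law in both experiments, and $\mathrm Ew\ge W(r+2NK)$. The vector $Z_a-Y_a\mathbf 1$ is independent of $(\mu,Y)$ and is centered Gaussian with covariance

$$\sigma_a^2\left(\ell^{-1}\mathrm{Id}-\mathbf 1\mathbf 1^{\top}/(2K)\right).$$

The two covariance matrices commute, and their eigenvalue ratios $\lambda_l$ lie in $[1,1+4\epsilon]$. Under $\mathrm Q$,

$$\log(g/f)=\tfrac12\sum_l\left[(\lambda_l-1)\zeta_l^2-\log\lambda_l\right]$$

for at most $NK$ independent standard normals $\zeta_l$. The mean is $O(K\epsilon^2)$. Since $K\ge L$, Bernstein's inequality bounds the deviation by $C\epsilon\sqrt{KL}$ with probability $1-O(T^{-3})$. So (6) holds with $\eta=Cn\sqrt{L/K}$.

Under $\mathrm Q$, the policy's first $K$ observations are all shortened, so its total length is at most $r-n-N$. Lemma 1 gives $W(r-n)\le R_{\mathrm Q}$, while $R_{\mathrm P}=W(r)$. ∎

We next remove most count vectors from consideration. *Screening $S$ at radius $\rho$* retains the set $S'$ of pairs $(i,d)\in S$ with

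$$x_{i,d}\le y_S(x)+2\rho\quad\text{and}\quad\min_{d':(i,d')\in S}x_{i,d'}\ge y_S(x)-2\rho .$$

If $|x_a-\mu_a|\le\rho$ on $S$, then $|y_S(x)-y_S(\mu)|\le\rho$. The best alternative therefore survives, and every surviving alternative keeps its true worst pair in $S$. Consequently,

$$i_{S'}(\mu)=i_S(\mu),\qquad y_{S'}(\mu)=y_S(\mu),\qquad|\mu_a-y_S(\mu)|\le4\rho\quad(a\in S').\tag{7}$$

**Lemma 4.** There is a policy $\Pi$, using the posterior means only through their differences, with

$$R_T(\Pi)\le R_T^*+CL^{3/2}T^{-3/2-\gamma/2}.$$

With probability $1-O(T^{-1.58})$, it has both of the following properties:

- **(B1)** $\prod_a(1+t_a)\le T^{37/2}$ at all times.
- **(B2)** Whenever two pairs have counts at least $K_*=(2N+1)n_0^5$, some two pairs with counts at least $n_0$ have true means within $1/(3L)$.

*Proof:* Define

$$n_j=2^jn_0,\qquad K_j=n_j^5,\qquad\rho_j=4\max_a\sigma_a\sqrt{L/n_j}.$$

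The *levels* are the indices $0\le j<J$, where $J$ is the first index with $K_J>T$.

The policy keeps an active set $S$, initially $I$. A *regular step* follows (1) for $S$ and the remaining budget. Level $j$ is *due* if all of the following hold:

- It has not yet fired.
- At least $K_j$ replications remain.
- Two pairs, active or not, have counts at least $2NK_j$ and posterior means more than $10\rho_j$ apart.

Before each regular step, $\Pi$ fires due levels until none is due. Firing level $j$ consists of stages $l=0,\ldots,j$. Stage $l$ raises each active count below $n_l$ to $n_l$ and then screens at radius $\rho_l$. A firing uses at most $Nn_j$ replications. The policy stops when the budget ends or $S$ lies within one alternative, and selects optimally for $S$.

Let $\mathcal G$ be the event that every posterior mean, at every count up to $T$, is within $4\sqrt L$ posterior standard deviations of its true mean. Then $\mathrm P(\mathcal G^c)=O(T^{-7})$. On $\mathcal G$, (7) applies to every screening.

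*Step 1: The cost of firing.* Evaluate $W=W_S(x,v;\cdot)$ and the remaining budget $r$ just before level $j$ fires, and set

$$\Delta=\sum_j\mathrm E\big[(W(r-Nn_j)-W(r))\mathbf 1\{j\text{ fires}\}\big],$$

$$G_j=\mathrm E\big[(W(r)-W(r+2NK_j))\mathbf 1\{j\text{ fires}\}\big].$$

The current value of $W$ is a martingale during regular steps. Replacing $S$ by $S'$ raises it by at most the posterior probability that $i_S(\mu)\ne i_{S'}(\mu)$. This is because the discarded pairs are independent of the others, so their data can be generated artificially. Apart from this effect, the expected value after firing level $j$ is at most $W(r-Nn_j)$. Therefore

$$R_T(\Pi)\le R_T^*+\Delta+O(T^{-2}).\tag{8}$$

By Lemma 3(b),

$$\Delta\le C\sqrt L\sum_jn_j^{-3/2}G_j+O(T^{-2}).\tag{9}$$

*Step 2: A bound on $G_j$.* Let $\Pi^j$ follow $\Pi$ until level $j$ is about to fire. At that point it receives $2NK_j$ extra replications and continues optimally for $S$. All terms in $\Delta$ are nonnegative, so the argument for (8) bounds its error by

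$$R_T^*+\Delta-G_j+O(T^{-2}).$$

We now reproduce $\Pi^j$ with only $T+Nn_j$ replications. Take a separate pilot of $n_j$ replications per pair, and screen $I$ at radius $\rho_j$ to obtain a set $A$. Let $\mu'$ equal $\mu$ on $A$, and draw its other coordinates from the pilot posterior. The pilot and $\mu'$ have the same joint law as the pilot and $\mu$. Run $\Pi^j$ from the original prior, using real replications on $A$ and artificial ones with means $\mu'$ elsewhere.

Except with probability $O(T^{-7})$, both $\mu$ and $\mu'$ are within $\rho_j$ of the pilot means, and $\mathcal G$ holds for this run. By (7), $i(\mu')=i(\mu)$, and the means in $A$ are within $8\rho_j$ of one another.

If level $j$ fires, its two triggering pairs have $\mu'$-values more than $8\rho_j$ apart. One of them is outside $A$, so at least $2NK_j$ replications were artificial. The run thus needs at most $T$ real replications. Aborting it on the exceptional event shows that the error of $\Pi^j$ is at least $R_{T+Nn_j}^*-O(T^{-2})$.

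By (3), it follows that $G_j\le\Delta+Cn_jLT^{-3/2}$. Substitute this into (9). The coefficient of $\Delta$ on the right tends to zero, so

$$\Delta\le CL^{3/2}n_0^{-1/2}T^{-3/2}.$$

Together with (8), this proves the error bound.

*Step 3: Large counts require close means.* Work on $\mathcal G$. Let $H_j$ be the set of pairs with final count at least $(2N+1)K_j$. Call $a$ *central* if $|\mu_a-y(\mu)|\le4\rho_j$. A noncentral pair cannot survive stage $j$ of any firing. Hence its count rises above $n_j$ only through regular steps, and it is never sampled after level $j$ has fired.

Suppose two noncentral pairs in $H_j$ have means more than $12\rho_j$ apart. Consider the moment when the second of them reaches count $2NK_j$. It still has at least $K_j$ regular replications ahead of it, and the two posterior means differ by more than $10\rho_j$. So level $j$ must have fired before the next regular step, a contradiction.

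The means in $H_j$ are therefore covered by two intervals of length at most $12\rho_j$. Let $g_1,\ldots,g_{N-1}$ be the spacings between the ordered coordinates of $\mu$. Then

$$|H_j|\le2+\#\{l:g_l\le12\rho_j\}.$$

We have $K_{j+1}=32K_j$, $32^J\le T$ and $12\rho_j\le2^{-1-j/2}$. Thus

$$\prod_a(1+t_a)\le K_*^N\,32^{\sum_j|H_j|}\le CT^{2+5/12}\prod_l\min(g_l,1)^{-10}.$$

On each ordering of $\mu$, change variables to the smallest mean and the spacings. The density is bounded by a product of Gaussian functions of these variables, so $\mathrm E\prod_l\min(g_l,1)^{-0.99}<\infty$. By Markov's inequality, $\prod_l\min(g_l,1)\ge T^{-8/5}$ with probability $1-O(T^{-1.58})$. This gives (B1).

*Step 4: Property (B2).* Again work on $\mathcal G$, and consider the first time that two counts are at least $K_*$. If the two true means are within $12\rho_0\le1/(3L)$, we are done.

Otherwise, stage 0 of some firing was completed earlier. If it had not been, both counts would have reached $K_*$ by regular steps, although level 0 was due when the second reached $2NK_0$. Since $\Pi$ kept sampling, at least two pairs survived that stage. They have counts at least $n_0$, and by (7) their means are within $8\rho_0$. ∎

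The next lemma postpones heavy sampling of a single pair until a second pair has a large count.

**Lemma 5.** Given a free observation of length $h$ from each pair, there is a policy with budget $T$ and the same error as $\Pi$. With probability $1-O(T^{-1.58})$, it satisfies (B1) and

- **(B3)** Whenever a count exceeds $M$, two pairs with counts at least $n_0$ have true means within $1/(3L)$.

*Proof:* Run $\Pi$ virtually. Let the real counts equal the virtual ones, except that they are capped at $M$ while at most one virtual count is at least $K_*$. When a second count reaches $K_*$, take that replication and then the postponed ones. Note that $K_*<M$.

While a pair $a$ is capped, every $b\ne a$ has $t_b<K_*$. Since $11\gamma<1/2$,

$$v_b(t_b)-v_b(t_b+h)\ge ch/K_*^2\ge cT^{-11\gamma}\ge Nv_a(M).$$

Every vector $w$ with $\sum_bw_b=0$ satisfies $w_a^2\le N\sum_{b\ne a}w_b^2$. Hence

$$w_a^2v_a(M+h)+\sum_{b\ne a}w_b^2v_b(t_b+h)\le\sum_{b\ne a}w_b^2v_b(t_b).$$

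The real covariance of the differences is thus dominated by the virtual one. This is also clear when no pair is capped. Lemma 1 reproduces the joint law of the history of $\Pi$ and the differences of $\mu$. These determine the error, (B1) and (B2), and (B2) implies (B3). ∎

**Lemma 6.** Ignore admissibility, and consider policies with at most $T$ steps.

(a) Suppose the $Z_a$ are genuine observations of length $3h$. Running a lattice policy through (5) reproduces the joint law of its history and $\mu$ up to total variation $O(T^{-18})$. With probability $1-O(T^{-3})$, at all steps,

$$|\xi_a|\le L\ \text{ for all }a,\qquad|\xi_a-\mu_a|,\ |\xi_a-\hat x_a|\le\frac1{3L}\ \text{ whenever }t_a\ge n_0.\tag{10}$$

(b) Every policy with free observations of length $h$ can be reproduced, to the same accuracy and with the same counts, by a randomized lattice policy.

*Proof:* By Poisson summation, if $s\ge q^2L$, then uniformly in $x$,

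$$\sum_{\xi\in q\mathbb Z}q\,\varphi_s(\xi-x)=1+O(e^{-2\pi^2L})=1+O(T^{-19}).\tag{11}$$

We also use the identity

$$\varphi_s(\xi-x)\,\varphi_{s'}(x'-\xi)=\varphi_{s+s'}(x'-x)\,\varphi_{ss'/(s+s')}\Big(\xi-\frac{s'x+sx'}{s+s'}\Big).\tag{12}$$

Every variance used below at counts $n-1$ and $n$ is at least $ch/(n+1)^2$. So (11) applies on both lattices.

(a) We maintain the invariant that, given the lattice history, the $\hat x_a$ are independent with laws $\mathcal N(\xi_a,u_a(t_a)-v_a(t_a+3h))$.

After the next observation of $a$, including the initial free one, $\hat x_a$ has conditional law $\mathcal N(\xi_a,s+s')$, with $s,s'$ as in (5). By (11) and (12), the update (5) has the same joint law, up to $O(T^{-19})$, as drawing $\xi_a'\sim D_n(\xi_a,s)$ and then $\hat x_a\sim\mathcal N(\xi_a',s')$. This is the lattice transition, and it restores the invariant. The total variation errors add over at most $T+N$ updates.

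The invariant also gives $\mu\sim\mathcal N(\xi,\operatorname{diag}u_a(t_a))$ given the history. Gaussian tails and a union bound give (10).

(b) Let $\tilde x$ be the posterior mean of the policy being reproduced. Now we maintain that, given its history, the $\xi_a$ are independent with laws $D_{t_a}(\tilde x_a,v_a(t_a+h)-u_a(t_a))$.

When a count becomes $n$, put $s=v_a(n-1+h)-v_a(n+h)$ and $s'=v_a(n+h)-u_a(n)$. For $n=0$, read $v_a(n-1+h)$ as $v_a^0$. The new lattice coordinate has conditional law $D_n(\tilde x_a,s+s')$ up to $O(T^{-19})$. For $n=0$ this is the definition, and for $n\ge1$ it follows by summing over the old lattice with (11) and (12).

Draw $\tilde x_a'$ from the Gaussian with mean $(s'\tilde x_a+s\xi_a')/(s+s')$ and variance $ss'/(s+s')$. By (11) and (12), this gives the correct increment and restores the invariant, up to $O(T^{-19})$. One more summation at stopping gives the correct conditional law of $\mu$. ∎

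**Theorem 3.** For all sufficiently large $T$,

$$R_T^*\le R_T(\mathrm{RLDA})\le\left(1+T^{-1-1/(25N)}\right)R_T^* .$$

*Proof:* Transfer the policy of Lemma 5 to the lattice problem by Lemma 6(b). By (B1), (B3) and (10), it visits only admissible states with probability $1-O(T^{-1.58})$. The solution of (4) is at least as good as any randomized, history-dependent policy. Its expected reward is therefore at least $1-R_T^*-\delta_T$, where

$$\delta_T=O\left(L^{3/2}T^{-3/2-\gamma/2}\right).$$

Here the term $T^{-1.58}$ is absorbed because $\gamma/2\le1/48$.

Suppose for the moment that the $Z_a$ are genuine observations, and select at the end of Phase II as the lattice problem prescribes. By Lemma 6(a), the error is at most $R_T^*+\delta_T+O(T^{-2})$. This includes the third stopping condition of Phase II, which (10) controls.

Now replace the $Z_a$ by the artificial variables that RLDA uses. By Lemma 3(a) and (3), the error increases by at most

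$$C\sqrt h\,L\cdot LT^{-3/2}=CL^2T^{-3/2-\gamma/2}.$$

The further data of Phase III and the Bayes selection rule cannot increase the error. Hence

$$R_T(\mathrm{RLDA})-R_T^*\le CL^2T^{-3/2-1/(24N)}.$$

Dividing by $R_T^*\ge cT^{-1/2}$ proves the claim. ∎

**Remark.** The loss is a vanishing fraction of one replication in the following sense. Put $\delta=T^{-1-1/(25N)}$. By Lemma 2 and Theorem 3, there is a constant integer $C_1$ such that RLDA with budget $C_1T$ has error at most $R_T^*/2$. Use that budget with probability $2\delta$, and budget $T$ otherwise. The error is at most $(1-2\delta^2)R_T^*$, strictly below that of every policy with budget $T$. The expected budget is only $T+O(T^{-1/(25N)})$.

**Remark.** Ties can be allowed in Theorem 2 at a small cost. First take $\lceil L^2\rceil$ replications per pair and screen at radius $4\max_a\sigma_a/\sqrt L$. If one alternative remains, go to Phase III. Otherwise, run RLDA afresh on the remaining budget. The radius tends to zero, so the conclusions of Theorem 2 hold whenever the best alternative and each worst-case scenario are unique. By (3), (7) and Theorem 3, the relative excess error of this variant is $O(L^3/T)$.

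## 5. Comparison with RAODA

We compare the two policies analytically and report no numerical experiments.

RAODA starts with a fixed positive number of replications per pair. It compares each pair $a$ of the posterior leader with the posterior worst-case pair $b$ of each other alternative, using the score $(x_a-x_b)^2/(v_a+v_b)$. It then samples the pair whose variance update makes the smallest score largest. We give it the true variances.

**Theorem 4.** Let $m\ge2$ and $\varepsilon>0$. For any final selection rule and all sufficiently large $T$,

$$R_T(\mathrm{RAODA})\ge(1+T^{-\varepsilon})R_T^* .$$

*Proof:* We may assume $\varepsilon<1$, and constants may now depend on $\varepsilon$. Put $a=(1,1)$ and $b=(2,1)$. For constants $B$ and $D$, consider three independent events:

1. $|\mu_a|\le1$ and $|\mu_a-\mu_b|\le T^{-1/2}$.
2. In the streams of $a$ and $b$, the partial sums of standardized noise within each index block $[2^l,2^{l+1})$, $0\le l\le\log_2T$, are at most $B2^{l/2}$ in absolute value.
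3. After initialization, the other pairs of alternatives 1 and 2 have posterior means in $[D,D+1]$. All remaining pairs have posterior means in $[-D-1,-D]$.

By Kolmogorov's inequality, the second event has probability at least $(1-B^{-2})^{2+2\log_2T}$. For $B$ large, the three events together have probability at least $cT^{-1/2-\varepsilon/2}$.

On these events, the first $n$ standardized noises of $a$, and of $b$, sum to at most $4B\sqrt n$ in absolute value. Thus $|x_e-\mu_e|\le C\sqrt{v_e}$ for $e\in\{a,b\}$ at all times. Since $v_e\ge c/T$, the two posterior means and the score of $\{a,b\}$ stay bounded by a constant independent of $D$.

Choose $D$ large. As long as only $a$ and $b$ are sampled, their score is the unique smallest one. Updating either of them raises the minimum, while updating any other pair does not. So RAODA never samples another pair after initialization.

We have shown that the following observable event has probability at least $cT^{-1/2-\varepsilon/2}$: the other pairs keep their initial counts, and all final posterior means lie in a fixed bounded set. On this event, for a suitable constant $C'$, we have $|\mu_a|,|\mu_b|\le C'$ with posterior probability at least $1/2$.

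Choose $j\in\{1,2\}$ different from the selected alternative. Independently, with posterior probability at least $c$, the pairs other than $a,b$ have means above $0$ in alternative $j$ and below $-C'-1$ elsewhere. Since $m\ge2$, alternative $j$ then wins by a margin of at least one. Therefore

$$\mathrm P\{\text{RAODA errs and the true margin is at least }1\}\ge cT^{-1/2-\varepsilon/2}.$$

These errors can be removed with $n=O(L)$ further replications. Use them to estimate all means within $1/8$, with probability $1-O(T^{-3})$. Select the new empirical leader if its margin exceeds $1/2$, and keep the original selection otherwise. This gives

$$R_{T+n}^*\le R_T(\mathrm{RAODA})-cT^{-1/2-\varepsilon/2}+O(T^{-3}).$$

By Lemma 2, $R_T^*-R_{T+n}^*=O(L^2T^{-3/2})$ and $R_T^*\le CT^{-1/2}$. The claim follows. ∎

## 6. Conclusions

We have shown that consistency and the optimal limiting ratio in robust R&S are compatible with solving the Bayesian control problem to relative error $o(1/T)$. One policy achieves all three in polynomial time, with a degree independent of the numbers of alternatives and scenarios. The relative excess error of RAODA, by contrast, does not decay at any polynomial rate.

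Our analysis assumes Gaussian outputs, known variances and a known budget. It remains open whether a policy of practical cost can reach the same precision.
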